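# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE OF PERTURBED AND TRUNCATED SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that perturbed sequential quadratic programming (SQP), with full steps of bounded length and suitably smooth and small perturbations, is well defined and converges superlinearly near a solution that has a unique Lagrange multiplier and satisfies second-order sufficiency. We give a short, self-contained proof of their theorem, including its quadratic-rate assertion. Solutions of the subproblems are constructed by minimizing the maximum of their Lagrangian over a ball of multipliers. Second-order sufficiency localizes the minimizer, and uniqueness of the multiplier makes the ball constraint inactive. No stability theorem for constraint systems, sensitivity theorem, or theory of generalized equations is needed. The local convergence theorems for truncated SQP and for linearly constrained Lagrangian methods follow.

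**Key words.** perturbed sequential quadratic programming, truncation, exact penalty function, superlinear convergence

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction.

This paper concerns the local behavior of sequential quadratic programming (SQP) methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0, \tag{1.1}
$$

with $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$. In the perturbed SQP framework of Izmailov and Solodov [11], the usual subproblem may be modified by additional terms and may be solved only approximately. Their central result [11, Theorem 4.3] assumes the strict Mangasarian–Fromovitz constraint qualification (SMFCQ), the second-order sufficient condition (SOSC), and smoothness and smallness conditions on the perturbations. It asserts that, from any starting point near the solution, sequences with suitably short steps exist, and that all of them converge superlinearly. For unperturbed SQP this is due to Bonnans [2].

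Any proof must show that the subproblems are solvable and must estimate the error after one step. In [11], solvability is obtained through the following chain of results.

- SMFCQ implies the Mangasarian–Fromovitz constraint qualification (MFCQ).
- Robinson's stability theorem [17] and a result of [1] then give a local minimizer of the subproblem.
- MFCQ persists under perturbations, so the Karush–Kuhn–Tucker (KKT) theorem provides multipliers.
- The sensitivity theorem [3, Theorem 5.9] controls the resulting primal-dual point.

The rate comes from the semistability criterion of [2] and the inexact Josephy–Newton theorem of [10].

The later treatments known to us also rest on stability theory; see the monograph [12], the analysis of Newton methods under strong metric subregularity in [5], and the extensions of Bonnans's theorem in [15, 18]. The recent proof for SQP in [16, Theorem 3.1] avoids generalized equations. It invokes a sensitivity theorem under linear independence of the active gradients and strong second-order sufficiency, and refers to [2, 12] for the case of SMFCQ and SOSC.

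Our simplification is to replace the whole chain above by one minimax argument. We maximize the Lagrangian of the subproblem over a ball of multipliers and minimize the result over a ball of primal steps. This problem has a solution by compactness, so feasibility of the subproblem need not be known in advance. SOSC makes the primal ball inactive, and SMFCQ does the same for the dual ball. What remains is exactly the KKT system of the subproblem. The two elementary inequalities behind this argument also give the rate of convergence. Only compactness, Taylor's formula, and the nearest-point property of convex sets are used without proof.

The individual tools are classical. The maximum in question is an exact penalty function, and strict local minimality of such functions under SOSC goes back to Han and Mangasarian [9]. Multipliers are constructed by penalization in [14, 4]. Penalized and minimax SQP subproblems appear as computational devices in [7, 19]. Proposition 2.2 is the standard optimality condition for a maximum function; cf. [6]. Our error estimate is a direct form of the semistability argument of [2]; see also [8]. The contribution is the use of these tools to remove stability theory from the proof.

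Section 2 contains two auxiliary facts, and section 3 proves the theorem. Section 4 deduces the results on truncated SQP (tSQP) and linearly constrained Lagrangian (LCL) methods [11, Theorems 4.4 and 4.5]. The global linesearch analysis in [11] is independent of these results and is not treated here.

We now fix notation. Norms are Euclidean. Set $c=(h,g)$, $y=(\lambda,\mu)$, $u=(x,y)$, $Y=\mathbf R^l\times\mathbf R^m_+$, and

$$
L(x,y)=f(x)+\langle y,c(x)\rangle,\qquad H(u)=\frac{\partial^2L}{\partial x^2}(x,y).
$$

We write $w\in N(y)$ if $y\in Y$ and $y$ maximizes $\langle\cdot,w\rangle$ over $Y$. For $y\in Y$, this means that $w_i=0$ for $i\le l$, while $w_i\le0$ and $y_iw_i=0$ for $i>l$. The KKT system of (1.1) is

$$
\frac{\partial L}{\partial x}(x,y)=0,\qquad c(x)\in N(y), \tag{1.2}
$$

and its residual is

$$
\rho(u)=\left\|\left(\frac{\partial L}{\partial x}(x,y),\ h(x),\ \min\{\mu,-g(x)\}\right)\right\|.
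$$

The following assumption is in force throughout.

**(A)** The functions $f$ and $c$ are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. The point $\bar u=(\bar x,\bar y)$ solves (1.2), and $\bar y$ is the only multiplier associated with $\bar x$ (SMFCQ). With $\bar H=H(\bar u)$, we have $\langle\bar He,e\rangle>0$ for every nonzero $e$ in the critical cone

$$
C=\{e\mid h'(\bar x)e=0,\ \ \langle g_i'(\bar x),e\rangle\le0\text{ if }g_i(\bar x)=0,\ \ \langle f'(\bar x),e\rangle\le0\}
$$

(SOSC).

We put $J=c'(\bar x)$, so that $f'(\bar x)=-J^{\mathrm T}\bar y$.

## 2. Auxiliary results.

Partition the constraint indices into three sets. The set $I_+$ contains the equalities and the inequalities with $\bar y_i>0$. The set $I_0$ contains the other active inequalities, and $I_-$ contains the inactive ones. Define

$$
D=\{d\in\mathbf R^{l+m}\mid d_i\ge0\text{ on }I_0,\ \ d_i=0\text{ on }I_-\},
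$$

$$
p(w)=\max\{\langle d,w\rangle\mid d\in D,\ \|d\|\le1\}.
$$

The function $p$ is nonnegative, positively homogeneous, and Lipschitz-continuous with constant 1. It vanishes exactly when $w_i=0$ on $I_+$ and $w_i\le0$ on $I_0$. Since $c(\bar x)$ is orthogonal to $D$, we have $p(c(\bar x)+w)=p(w)$. Fix $r>0$ so small that

$$
\bar y+d\in Y\quad\text{whenever } d\in D,\ \|d\|\le r. \tag{2.1}
$$

The first proposition turns SMFCQ and SOSC into inequalities; for the former, cf. [13].

**PROPOSITION 2.1.** *Assume* (A), *and let the matrix $Q$ satisfy $\langle Qe,e\rangle>0$ for all $e\in C\setminus\{0\}$. Then there is $\gamma>0$ such that*

$$
\|J^{\mathrm T}d\|\ge\gamma\|d\|\quad\text{for all } d\in D, \tag{2.2}
$$

*and every $e\in\mathbf R^n$ satisfies*

$$
\langle Qe,e\rangle\ge\gamma\|e\|^2\quad\text{or}\quad p(Je)\ge\gamma\|e\|. \tag{2.3}
$$

*Proof.* If $J^{\mathrm T}d=0$ for a unit vector $d\in D$, then $\bar y+rd$ is a second multiplier, contrary to SMFCQ. If $p(Je)=0$, then $(Je)_i=0$ on $I_+$, $(Je)_i\le0$ on $I_0$, and $\langle f'(\bar x),e\rangle=-\langle\bar y,Je\rangle=0$, so $e\in C$.

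Thus the continuous functions $\|J^{\mathrm T}d\|$ and $\max\{\langle Qe,e\rangle,p(Je)\}$ are positive on the unit vectors of $D$ and of $\mathbf R^n$, respectively. Compactness and homogeneity give the result. □

**PROPOSITION 2.2.** *Let $Z\subset\mathbf R^{l+m}$ be nonempty, compact, and convex. Let $\mathcal L(\xi,z)=F(\xi)+\langle z,G(\xi)\rangle$, where $F$ and $G$ are differentiable at $\hat\xi$. If $\hat\xi$ is a local minimizer of $P(\xi)=\max_{z\in Z}\mathcal L(\xi,z)$, then some maximizer $z$ of $\mathcal L(\hat\xi,\cdot)$ over $Z$ satisfies $\frac{\partial\mathcal L}{\partial\xi}(\hat\xi,z)=0$.*

*Proof.* The maximizers form a compact convex set $\hat Z$, and $q(z)=\frac{\partial\mathcal L}{\partial\xi}(\hat\xi,z)$ is affine in $z$. The element $v$ of least norm in $q(\hat Z)$ therefore satisfies $\langle q(z),v\rangle\ge\|v\|^2$ for all $z\in\hat Z$.

For small $\tau>0$, let $z_\tau$ maximize $\mathcal L(\hat\xi-\tau v,\cdot)$ over $Z$. Since $Z$ is bounded,

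$$
0\le P(\hat\xi-\tau v)-P(\hat\xi)\le\mathcal L(\hat\xi-\tau v,z_\tau)-\mathcal L(\hat\xi,z_\tau)=-\tau\langle q(z_\tau),v\rangle+o(\tau).
$$

Take an accumulation point $z$ of $z_\tau$ as $\tau\to0$. By continuity $z\in\hat Z$, and so $\|v\|^2\le\langle q(z),v\rangle\le0$. Hence $0=v\in q(\hat Z)$. □

## 3. The perturbed SQP framework.

We state the iteration, prove that it is well defined, and then establish its convergence.

### 3.1. The iteration.

At the current point $u=(x,y)$, the subproblem is

$$
\text{minimize } F(u,\xi)\quad\text{subject to } G(u,\xi)\in\{0\}\times(-\mathbf R^m_+), \tag{3.1}
$$

in the variable $\xi\in\mathbf R^n$, where

$$
\begin{aligned}
F(u,\xi)&=f(x)+\langle f'(x),\xi\rangle+\tfrac12\langle H(u)\xi,\xi\rangle+\psi(u,\xi),\\
G(u,\xi)&=c(x)+c'(x)\xi+\omega(u,\xi).
\end{aligned}
$$

The perturbations $\psi$ and $\omega$ take values in $\mathbf R$ and $\mathbf R^{l+m}$. The Lagrangian of (3.1) and its perturbation part are

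$$
\mathcal L(u,\xi,z)=F(u,\xi)+\langle z,G(u,\xi)\rangle,\qquad
\Psi(u,\xi,z)=\psi(u,\xi)+\langle z,\omega(u,\xi)\rangle.
$$

A step from $u$ to $u^+=(x+\xi,z)$ is called *exact* if

$$
\frac{\partial\mathcal L}{\partial\xi}(u,\xi,z)=0,\qquad G(u,\xi)\in N(z). \tag{3.2}
$$

Let $\varphi:\mathbf R_+\to\mathbf R_+$ be a forcing function with $\varphi(0)=0$. The step is called *truncated* if

$$
\left\|\frac{\partial\mathcal L}{\partial\xi}(u,\xi,z)\right\|\le\varphi(\rho(u)),\qquad
\|G(u,\xi)-w\|\le\varphi(\rho(u)) \tag{3.3}
$$

for some $w\in N(z)$ whose last $m$ components equal those of $G(u,\xi)$. In particular, exact steps are truncated steps. Systems (3.2) and (3.3) are (4.22) and (4.25) of [11]. To each step we attach the number

$$
t=\|u-\bar u\|+\|u^+-\bar u\|.
$$

The assumptions on the perturbations are the following.

**(P1)** The mappings $\psi$ and $\omega$ are differentiable in $\xi$ near $(\bar u,0)$, and are jointly continuous at each point $(\bar u,\xi)$ with $\xi$ small. Their derivatives in $\xi$ are continuous at $(\bar u,0)$. The mappings $\psi(\bar u,\cdot)$ and $\omega(\bar u,\cdot)$ are twice differentiable at $0$.

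**(P2)** The mappings $\omega$, $\frac{\partial\psi}{\partial\xi}$, and $\frac{\partial\omega}{\partial\xi}$ vanish at $(\bar u,0)$. The matrix $B=\frac{\partial^2\Psi}{\partial\xi^2}(\bar u,0,\bar y)$ satisfies $\langle Be,e\rangle\ge0$ for all $e\in C$.

**(P3)** We have $\varphi(\tau)=o(\tau)$ and, over truncated steps with $t\to0$,

$$
\left\|\frac{\partial\Psi}{\partial\xi}(u,\xi,z)\right\|+\|\omega(u,\xi)\|=o(t). \tag{3.4}
$$

*Remark 3.1.* The hypotheses of [11, Theorem 4.3] imply (A) and (P1)–(P3), with $\omega=(\omega_2,\omega_3)$. Condition (P1) follows from assumptions (i)–(iv) there, which require twice differentiability jointly in $(u,\xi)$. Condition (P2) is assumption (v). Estimate (3.4) follows from (4.33)–(4.34), because $\|u^+-u\|+\|u-\bar u\|\le2t$. As in [11], this estimate is required only for truncated steps. (The sign condition printed as $\mu\ge0$ in [11, (4.35)] refers to the new multiplier; compare (4.25) and (4.39) there.)

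### 3.2. Solvability of subproblems.

**PROPOSITION 3.1.** *Assume* (A), (P1), *and* (P2). *Then every $u$ close enough to $\bar u$ admits an exact step to a point $u^+(u)$, chosen so that $u^+(u)\to\bar u$ as $u\to\bar u$.*

*Proof.* With $r$ from (2.1), define

$$
Z=\{z\in Y\mid\|z-\bar y\|\le r\},\qquad P(u,\xi)=\max_{z\in Z}\mathcal L(u,\xi,z).
$$

We first construct the primal step. By (P2), the function $\mathcal L(\bar u,\cdot,\bar y)$ has zero gradient at $0$, and its Hessian there, $Q=\bar H+B$, satisfies the hypothesis of Proposition 2.1. Also, $G(\bar u,\xi)=c(\bar x)+J\xi+o(\|\xi\|)$. Since $c(\bar x)\in N(\bar y)$, we have $P(\bar u,0)=\mathcal L(\bar u,0,\bar y)$. Restricting the maximum to the points $\bar y+d$ in (2.1) gives

$$
P(\bar u,\xi)-P(\bar u,0)\ge\tfrac12\langle Q\xi,\xi\rangle+o(\|\xi\|^2)+r\,p\bigl(J\xi+o(\|\xi\|)\bigr).
$$

The right-hand side is positive for small $\xi\ne0$. Indeed, in the first case of (2.3) it is at least $\frac\gamma2\|\xi\|^2+o(\|\xi\|^2)$, because $p\ge0$. In the second case it is at least $r\gamma\|\xi\|+o(\|\xi\|)$. Hence $0$ is the only minimizer of $P(\bar u,\cdot)$ on a small closed ball $X$ centered at $0$.

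For $u$ near $\bar u$, let $\xi(u)$ minimize the continuous function $P(u,\cdot)$ over $X$. By (P1), $P$ is continuous at each point of $\{\bar u\}\times X$. Passing to the limit in $P(u,\xi(u))\le P(u,0)$ shows that $0$ is the only accumulation point of $\xi(u)$ as $u\to\bar u$. Thus $\xi(u)\to0$, and $\xi(u)$ is interior to $X$ for $u$ near $\bar u$. Proposition 2.2 then provides a maximizer $z(u)$ of $\langle\cdot,G(u,\xi(u))\rangle$ over $Z$ such that

$$
\frac{\partial\mathcal L}{\partial\xi}(u,\xi(u),z(u))=0. \tag{3.5}
$$

It remains to show that the dual ball is inactive. For $i\in I_-$ we have $G_i(u,\xi(u))\to c_i(\bar x)<0$. Setting the $i$th component of a point of $Z$ to zero keeps that point in $Z$, so maximality forces $z_i(u)=0$. Therefore $z(u)-\bar y\in D$. Since $Z$ is bounded, (3.5), (P1), and (P2) yield

$$
J^{\mathrm T}(z(u)-\bar y)=f'(\bar x)+J^{\mathrm T}z(u)\to0,
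$$

and (2.2) gives $z(u)\to\bar y$.

For $u$ near $\bar u$, the point $z(u)$ is therefore a local maximizer of the linear function $\langle\cdot,G(u,\xi(u))\rangle$ over the convex set $Y$, and hence a global one. This says that $G(u,\xi(u))\in N(z(u))$. Take $u^+(u)=(x+\xi(u),z(u))$. □

### 3.3. Local convergence.

By Remark 3.1, the next statement contains [11, Theorem 4.3].

**THEOREM 3.2.** *Assume* (A) *and* (P1)–(P3). *Then there is $\delta>0$ such that, for every $u^0$ close enough to $\bar u$, the following assertions hold.*

(a) *There is a sequence $\{u^k\}$ generated from $u^0$ by exact steps and satisfying*

$$
\|u^{k+1}-u^k\|\le\delta,\qquad k=0,1,\ldots. \tag{3.6}
$$

(b) *Every sequence generated from $u^0$ by truncated steps and satisfying* (3.6) *converges to $\bar u$ superlinearly.*

(c) *The rate is quadratic if* (3.4) *holds with $O(t^2)$ in place of $o(t)$ and*

$$
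\|f''(x)-f''(\bar x)\|+\|c''(x)-c''(\bar x)\|=O(\|x-\bar x\|),\qquad\varphi(\tau)=O(\tau^2). \tag{3.7}
$$

*Proof.* Consider truncated steps with $t\to0$, and let $w$ be as in (3.3). Set

$$
(e,d)=u^+-\bar u,\qquad a=\bar He+J^{\mathrm T}d,\qquad b=c(\bar x)+Je-w,\qquad s=\|a\|+\|b\|.
$$

Since $\|\xi\|\le t$ and $e=(x-\bar x)+\xi$, expansion at $\bar u$ and (3.4) give

$$
\begin{aligned}
\frac{\partial\mathcal L}{\partial\xi}(u,\xi,z)&=\frac{\partial L}{\partial x}(x,z)+H(u)\xi+\frac{\partial\Psi}{\partial\xi}(u,\xi,z)=a+o(t),\\
G(u,\xi)-w&=c(x)+c'(x)\xi+\omega(u,\xi)-w=b+o(t).
\end{aligned}
$$

The left-hand sides are $o(t)$ by (3.3), because $\rho(u)=O(\|u-\bar u\|)$. Hence $s=o(t)$. Under the assumptions of (c), each of these remainders is $O(t^2)$, and so $s=O(t^2)$.

We next bound the new error by $s$. We have $w\in N(z)$ and $(w,z)\to(c(\bar x),\bar y)$. For small $t$, it follows that

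$$
w_i=0\ \text{ on } I_+,\qquad d_i\ge0,\ \ w_i\le0,\ \ d_iw_i=0\ \text{ on } I_0,\qquad d_i=0\ \text{ on } I_-.
$$

Thus $d\in D$, $p(w)=0$, and $\langle d,w\rangle=\langle d,c(\bar x)\rangle=0$. With $\gamma$ from Proposition 2.1 for $Q=\bar H$, we obtain

$$
\begin{aligned}
\gamma\|d\|&\le\|J^{\mathrm T}d\|\le s+\|\bar H\|\,\|e\|,\\
\langle\bar He,e\rangle&=\langle a,e\rangle-\langle d,b\rangle\le s(\|e\|+\|d\|)=O(s\|e\|+s^2),\\
p(Je)&=p(w+b)\le s.
\end{aligned}
$$

Either case of (2.3) now gives $\|e\|=O(s)$, and the first line then gives $\|d\|=O(s)$. Consequently,

$$
\|u^+-\bar u\|=O(s)=o(\|u-\bar u\|+\|u^+-\bar u\|).
$$

Absorbing the last term into the left-hand side, we conclude that

$$
\|u^+-\bar u\|=o(\|u-\bar u\|). \tag{3.8}
$$

In particular, $t=O(\|u-\bar u\|)$. Under the assumptions of (c), this yields

$$
\|u^+-\bar u\|=O(s)=O(\|u-\bar u\|^2). \tag{3.9}
$$

If $\|u-\bar u\|\le\delta$ and $\|u^+-u\|\le\delta$, then $t\le3\delta$. By (3.8), we can therefore choose $\delta>0$ so that, for every truncated step,

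$$
\|u-\bar u\|\le\delta,\quad\|u^+-u\|\le\delta\quad\Longrightarrow\quad\|u^+-\bar u\|\le\tfrac12\|u-\bar u\|. \tag{3.10}
$$

By Proposition 3.1, there is $\varepsilon\in(0,\delta]$ such that every point within distance $\varepsilon$ of $\bar u$ admits an exact step of length at most $\delta$. For $\|u^0-\bar u\|\le\varepsilon$, induction with (3.10) proves (a) and the convergence in (b). The rates follow from (3.8) and (3.9). □

## 4. Local convergence of tSQP and LCL methods.

In this section $g(x)=-x$, so the inequality constraints are simple bounds. A parameter $\beta\ge0$ is fixed.

### 4.1. The tSQP method.

Given iterates $u^k=(x^k,\lambda^k,\mu^k)$, set $\tilde\lambda^0=\lambda^0$ and $\tilde\lambda^{k+1}=\lambda^{k+1}-\beta h(x^k)$. Define

$$
\tilde u^k=(x^k,\tilde\lambda^k,\mu^k),\qquad H_k=H(\tilde u^k)+\beta h'(x^k)^{\mathrm T}h'(x^k).
$$

The full-step tSQP iteration of [11] requires that

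$$
\begin{gathered}
\|f'(x^k)+H_k(x^{k+1}-x^k)+h'(x^k)^{\mathrm T}\lambda^{k+1}-\mu^{k+1}\|\le\varphi(\rho(\tilde u^k)),\\
\|h(x^k)+h'(x^k)(x^{k+1}-x^k)\|\le\varphi(\rho(\tilde u^k)),\\
\mu^{k+1}\ge0,\qquad x^{k+1}\ge0,\qquad\langle\mu^{k+1},x^{k+1}\rangle=0.
\end{gathered} \tag{4.1}
$$

**THEOREM 4.1.** *Assume* (A), *and let $\varphi(\tau)=o(\tau)$. There is $\delta>0$ such that every $u^0$ close enough to $\bar u$ starts a sequence satisfying* (4.1) *and* (3.6). *For every such sequence, $u^k\to\bar u$, and $\tilde u^k\to\bar u$ superlinearly. The latter rate is quadratic under* (3.7).

*Proof.* As in [11], take $\omega=0$ and $\psi(u,\xi)=\frac\beta2\|h(x)+h'(x)\xi\|^2$. Then

$$
\frac{\partial\Psi}{\partial\xi}=\beta h'(x)^{\mathrm T}(h(x)+h'(x)\xi),
$$

and (4.1) says precisely that the step from $\tilde u^k$ to $\tilde u^{k+1}$ is truncated. Conditions (P1) and (P2) hold with $B=\beta h'(\bar x)^{\mathrm T}h'(\bar x)$. On truncated steps, the displayed derivative is $O(\varphi(\rho(u)))$. This gives (3.4), and also its quadratic version under (3.7).

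It remains to transfer the bound on the step length. Let $\delta_0$ be the constant from the proof of Theorem 3.2, and put $\delta=\delta_0/2$ and $\varepsilon=\|u^0-\bar u\|$. As long as $x^0,\ldots,x^k$ are within $\varepsilon$ of $\bar x$, we have $\|u^j-\tilde u^j\|\le\kappa\varepsilon$ for $j\le k+1$, where $\kappa$ is independent of $k$ and of small $\varepsilon$. Take $\varepsilon$ small enough that Theorem 3.2 applies and $2(1+\kappa)\varepsilon\le\delta$.

The sequence $\{\tilde u^k\}$ supplied by Theorem 3.2(a) stays within $\varepsilon$ of $\bar u$, so the corresponding $\{u^k\}$ satisfies (4.1) and (3.6). Conversely, let $\{u^k\}$ satisfy these conditions. Induction with (3.10) gives $\|\tilde u^k-\bar u\|\le\varepsilon$ and $\|\tilde u^{k+1}-\tilde u^k\|\le\delta+2\kappa\varepsilon\le\delta_0$ for all $k$. Hence Theorem 3.2(b)–(c) applies to $\{\tilde u^k\}$. Finally, $u^k-\tilde u^k\to0$ because $h(x^k)\to0$. □

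### 4.2. The LCL method.

Here $x^{k+1}$ is a stationary point, with multiplier $(\lambda^{k+1}-\lambda^k,\mu^{k+1})$, of the problem

$$
\begin{array}{ll}
\text{minimize}&f(x)+\langle\lambda^k,h(x)\rangle+\frac\beta2\|h(x)\|^2\\
\text{subject to}&h(x^k)+h'(x^k)(x-x^k)=0,\quad x\ge0.
\end{array}
$$

**THEOREM 4.2.** *Assume* (A). *There is $\delta>0$ such that every $u^0$ close enough to $\bar u$ starts an LCL sequence satisfying* (3.6), *and every such sequence converges to $\bar u$ superlinearly. The rate is quadratic under the first condition in* (3.7).

*Proof.* Take $\varphi=0$ and $\omega=0$. Following [11], choose $\psi$ so that

$$
F(u,\xi)=f(x+\xi)+\langle\lambda,h(x+\xi)-h'(x)\xi\rangle+\tfrac\beta2\|h(x+\xi)\|^2.
$$

The LCL steps are then the exact steps, and

$$
\frac{\partial\psi}{\partial\xi}(u,\xi)=\left[\frac{\partial L}{\partial x}(x+\xi,y)-\frac{\partial L}{\partial x}(x,y)-H(u)\xi\right]+\beta h'(x+\xi)^{\mathrm T}h(x+\xi).
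$$

Conditions (P1) and (P2) hold, again with $B=\beta h'(\bar x)^{\mathrm T}h'(\bar x)$. By the mean-value inequality, the bracket is $o(t)$, and it is $O(t^2)$ under (3.7). On exact steps $h(x)+h'(x)\xi=0$, so $h(x+\xi)=O(\|\xi\|^2)$. Theorem 3.2 now gives all the assertions. □

## REFERENCES

[1] A. V. Arutyunov and A. F. Izmailov, *Sensitivity analysis for cone-constrained optimization problems under the relaxed constraint qualifications*, Math. Oper. Res., 30 (2005), pp. 333–353.

[2] J. F. Bonnans, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[4] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[5] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, arXiv:1701.02078, 2017.

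[6] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

[7] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987.

[8] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[9] S.-P. Han and O. L. Mangasarian, *Exact penalty functions in nonlinear programming*, Math. Program., 17 (1979), pp. 251–269.

[10] A. F. Izmailov and M. V. Solodov, *Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization*, Comput. Optim. Appl., 46 (2010), pp. 347–368.

[11] A. F. Izmailov and M. V. Solodov, *A truncated SQP method based on inexact interior-point solutions of subproblems*, SIAM J. Optim., 20 (2010), pp. 2584–2613.

[12] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

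[13] J. Kyparisis, *On uniqueness of Kuhn–Tucker multipliers in nonlinear programming*, Math. Program., 32 (1985), pp. 242–246.

[14] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[15] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity*, arXiv:1910.06894, 2019.

[16] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

[17] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[18] M. E. Sarabi, *Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization*, arXiv:2007.06187, 2020.

[19] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.
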